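\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Ra}{\mathfrak R^a}
\newcommand{\Ri}{\mathfrak R^{iid}_*}
\newcommand{\E}{\mathsf E}

\begin{document}

\title[Thresholds and sequential Rademacher complexity]{Thresholds nearly maximize the asymptotic\\ sequential Rademacher complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the asymptotic sequential Rademacher complexity of any $k$ functions bounded by one is at most that of $\lfloor 3k/2\rfloor$ thresholds on the line. For $m$ thresholds, or any $m$ halfspaces with distinct boundaries, the square of this complexity equals $2\ln m-\ln\ln m+O(1)$. The proof uses explicit subsolutions of a $G$-heat equation. We also obtain a sequential Sudakov inequality with sharp constants, and show that the largest ratio of the sequential and i.i.d.\ complexities of $m$ binary functions is asymptotic to $\frac12\sqrt{\pi\ln m}$.
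\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:1}
Let $\mathcal F=\{f_1,\dots,f_m\}$, $m\ge2$, be a class of bounded measurable functions on a space $\mathcal Z$, and put $F=(f_1,\dots,f_m)$. Its \emph{sequential Rademacher complexity} \cite{RST} is
$$\mathfrak R_n(\mathcal F)=\sup_{z_1,\dots,z_n}\frac1{\sqrt n}\E\max_{i}\sum_{t=1}^n\varepsilon_tf_i(z_t(\varepsilon_1,\dots,\varepsilon_{t-1})),$$
where $\varepsilon_t$ are independent uniform signs and $z_t:\{-1,1\}^{t-1}\to\mathcal Z$. We call $\mathcal F$ \emph{binary} if its elements take values in $\{-1,1\}$. For a binary class, $\frac12\sqrt n\,\mathfrak R_n(\mathcal F)$ is exactly the minimax regret of online classification in $n$ rounds (see Remark \ref{rem:1}). So the constants in estimates of $\mathfrak R_n$ have a direct meaning.

Rokhlin \cite{Rok} proved that the limit $\Ra(\mathcal F)=\lim_n\mathfrak R_n(\mathcal F)$ exists and expressed it through a $G$-heat equation. He compared it with the corresponding limit for i.i.d.\ data. For the worst distribution $\nu$ of the data, the latter is
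$$\Ri(\mathcal F)=\sup_\nu\E\max_iY_i^\nu,$$
where $Y^\nu$ is a centered Gaussian vector with $\E Y^\nu_iY^\nu_j=\int f_if_j\,d\nu$. For $|f_i|\le b$, Theorem 3.1 of \cite{Rok} and its proof give
\begin{equation}\label{1.1}
\frac1{17}a(\mathcal F)\sqrt{\ln m}\le\Ri(\mathcal F)\le\Ra(\mathcal F)\le b\sqrt{2\ln m},
\end{equation}
$$a(\mathcal F)^2=\sup_\nu\min_{i\ne j}\int(f_i-f_j)^2\,d\nu.$$

As is pointed out in \cite{Rok}, the upper bound ignores the structure of $\mathcal F$. We ask how much can be gained from the structure, and how much is lost in the lower bounds. The test case is the class of \emph{thresholds}
$$\mathcal T_m=\{f_1,\dots,f_m\},\qquad f_i(z)=\begin{cases}1,&z\ge i,\\-1,&z<i,\end{cases}\qquad z\in\mathbb R.$$
It has VC dimension one, $a(\mathcal T_m)=2/\sqrt{m-1}$, and $\Ri(\mathcal T_m)$ is bounded in $m$.

That thresholds separate online learning from statistical learning has been known since \cite{Lit}. The \emph{Littlestone dimension} of a binary class is the largest $d$ for which $z_1,\dots,z_d$ can be chosen so that every sign sequence has the form $\varepsilon_t=f_i(z_t(\varepsilon_1,\dots,\varepsilon_{t-1}))$, $t\le d$, for some $i$. By \cite{BPS} and \cite{ABDMNY}, $\Ra(\mathcal F)$ is of order $\sqrt d$; see \cite{BDR} for related estimates for real-valued classes. Hence $\Ra(\mathcal T_m)$ is of order $\sqrt{\ln m}$. However, a lower bound in terms of $d$ alone cannot exceed $\sqrt d$, as the class of all binary functions on $d$ points shows. For thresholds $\sqrt d<1.21\sqrt{\ln m}$, which is short of $\sqrt{2\ln m}$.

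The constant $\sqrt2$ in \eqref{1.1} is known to be asymptotically attained by $m$ unrestricted experts, that is, when $F(\mathcal Z)=\{-1,1\}^m$: see \cite{CFHHSW}. The limiting value of the experts problem is known for up to five experts (see \cite{CD}). For large $m$ the best lower bound known to us \cite{KKW} is at most $\sqrt{m/(m-1)}\,M_m$, where
$$M_m=\E\max\{\xi_1,\dots,\xi_m\}$$
and $\xi_i$ are independent standard normal variables.

We show that thresholds are almost as complex as unrestricted experts. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put
$$I(x)=\phi(\Phi^{-1}(x)),\quad x\in[0,1],\qquad \ell(k)=kI(1/k),\quad k\in[1,\infty).$$
Thus $\ell(k)=\E(\xi_1\mid\xi_1>y)$, where $1-\Phi(y)=1/k$. The usual expansion of the normal tail gives $\ell(k)^2=2\ln k-\ln\ln k+O(1)$ as $k\to\infty$. Our main result, Theorem \ref{th:2}, implies that for every $m\ge2$
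\begin{equation}\label{1.2}
M_m<\ell\Big(\frac{2m+1}3\Big)\le\Ra(\mathcal T_m)\le\sup_{|\mathcal F|=m,\ |f_i|\le1}\Ra(\mathcal F)\le\ell(m).
\end{equation}
The two values of $\ell$ here differ by $O(1/\sqrt{\ln m})$. For large $m$ the lower bound exceeds that of \cite{KKW}, although the adversary may use only thresholds (Remark \ref{rem:2}).

Section \ref{sec:3} concerns the lower bounds in \eqref{1.1}. Theorem \ref{th:3} replaces $a(\mathcal F)$ by a parameter which is never smaller and can be larger by a factor of order $\sqrt m$. Theorem \ref{th:4} determines the asymptotics of the largest ratio $\Ra/\Ri$ for binary classes.

Several ingredients are borrowed. The last inequality in \eqref{1.2} is the Lai--Robbins bound \cite{LR}, combined with a standard convex comparison. Splitting a class at a weighted median is the basic step of noisy binary search \cite{Hor,BZ}, extended to halfspaces in \cite{Now}. Subsolutions were used for regret lower bounds in \cite{KKW}. Conjugates of separable functions are familiar potentials in online learning (cf.\ \cite{AB}), and the role of the identity $II''=-1$ in martingale problems goes back to \cite{MZ}. The new point is a deformation of $I$ which absorbs the imbalance of the median split at the price of a constant factor in the \emph{number} of functions.

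\section{The main result}\label{sec:2}
Let $g(x)=\max_ix_i$ and $G(S)=\frac12\sup_z\langle SF(z),F(z)\rangle$. By \cite[Theorem 2.2]{Rok}, $\Ra(\mathcal F)=v(0,0)$, where $v$ is the unique viscosity solution of linear growth of the problem
\begin{equation}\label{2.1}
-v_t-G(v_{xx})=0\quad\text{on }[0,1)\times\mathbb R^m,\qquad v(1,\cdot)=g.
\end{equation}
We use the same comparison principle as \cite{Rok}: every continuous subsolution of \eqref{2.1} of linear growth is at most $v$ (see \cite[Theorem 2.1]{DL}). It reduces lower bounds for $\Ra$ to inequalities on the simplex.

\begin{thm}\label{th:1}
Let $\psi\in C[0,1]\cap C^2(0,1)$ satisfy $\psi''<0$ and $\psi'(0+)=+\infty$. Put $w=-1/\psi''$ and let $\sigma>0$. Assume that
\begin{equation}\label{2.2}
\sup_z\sum_{i<j}w_iw_j(f_i(z)-f_j(z))^2\ge\sigma^2W\sum_{i=1}^m\psi(p_i)
\end{equation}
for all positive $p_1,\dots,p_m$ with sum one, where $w_i=w(p_i)$ and $W=\sum_iw_i$. Then $\Ra(\mathcal F)\ge\sigma m\psi(1/m)$.
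\end{thm}

\begin{proof}
By homogeneity we may take $\sigma=1$. Put
$$U(x)=\max\Big\{\sum_i\big(p_ix_i+\psi(p_i)\big):\ p_i\ge0,\ \sum_ip_i=1\Big\}.$$
The maximizer is unique by strict concavity. Its coordinates are positive since $\psi'(0+)=+\infty$. Hence it solves the system
$$x_i+\psi'(p_i)=\mu,\qquad\sum_ip_i=1$$
with a Lagrange multiplier $\mu$. By the implicit function theorem it is a $C^1$ function of $x$, and $\partial p_i/\partial x_j=w_i\delta_{ij}-w_iw_j/W$. Since $U_{x_i}=p_i$, we have $U\in C^2$ and
$$\langle U_{xx}\gamma,\gamma\rangle=\frac1W\sum_{i<j}w_iw_j(\gamma_i-\gamma_j)^2,\qquad U-\langle U_x,x\rangle=\sum_i\psi(p_i).$$

Let $u(t,x)=\sqrt{1-t}\,U(x/\sqrt{1-t})$, and let $p_i$ now correspond to the point $x/\sqrt{1-t}$. By \eqref{2.2},
$$2\sqrt{1-t}\,\big(u_t+G(u_{xx})\big)=-\sum_i\psi(p_i)+\frac1W\sup_z\sum_{i<j}w_iw_j(f_i(z)-f_j(z))^2\ge0.$$
Moreover, $|u(t,x)-g(x)|\le m\sqrt{1-t}\max|\psi|$. So $u$ extends to a continuous subsolution of \eqref{2.1} of linear growth, and $v(0,0)\ge U(0)\ge m\psi(1/m)$.
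\end{proof}

We need two facts about the normal distribution. The first concerns the hazard rate $h=\phi/(1-\Phi)$, which is convex and satisfies $0<h'<1$ on $\mathbb R$ (see \cite{Sam}). Put $\Lambda(\lambda)=\ell(e^\lambda)^2$, $\lambda\ge0$. If $\lambda=-\ln(1-\Phi(y))$, then $\Lambda(\lambda)=h(y)^2$ and $d\lambda/dy=h(y)$. Hence $\Lambda'(\lambda)=2h'(y)$, and
\begin{equation}\label{2.3}
\Lambda\text{ is convex},\qquad\Lambda(0)=0,\qquad0<\Lambda'<2.
\end{equation}
In particular, $\ell(k)^2/\ln k$ is nondecreasing and does not exceed $2$.

The second fact is that $I$ is concave, symmetric about $1/2$, and satisfies $II''=-1$. Its maximum is $c=(2\pi)^{-1/2}=0.39894\ldots$ For $\alpha>0$ and $0<\beta<1$ consider
$$\psi_{\alpha,\beta}(p)=(\alpha+\beta p)I\Big(\frac p{\alpha+\beta p}\Big)=p\,\ell\Big(\beta+\frac\alpha p\Big),\qquad0<p\le\frac\alpha{2-\beta},$$
with $\psi_{\alpha,\beta}(0)=0$. On this interval the argument of $I$ increases from $0$ to $1/2$. So $\psi_{\alpha,\beta}$ is increasing and has infinite slope at zero. It lies below the line $c(\alpha+\beta p)$ and is tangent to it at the right endpoint. Differentiating twice, we get $\psi_{\alpha,\beta}''=\alpha^2(\alpha+\beta p)^{-3}I''$, that is,
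\begin{equation}\label{2.4}
-1/\psi_{\alpha,\beta}''(p)=(1+\beta p/\alpha)^2\psi_{\alpha,\beta}(p).
\end{equation}

Say that a binary class has an \emph{antipodal path} if there are points $z_0,\dots,z_N$ such that $F(z_N)=-F(z_0)$ and consecutive vectors $F(z_j)$ differ in at most one coordinate. This is a variant of the neighborliness condition of \cite{Now}. It holds for $\mathcal T_m$. It also holds for any $m$ halfspaces of $\mathbb R^d$ with distinct boundaries, since a generic line crosses each boundary once, and at distinct points.

\begin{thm}\label{th:2}
Let $\mathcal F=\{f_1,\dots,f_m\}$, $m\ge2$, and $|f_i|\le1$. Then $\Ra(\mathcal F)\le\ell(m)$. If $\mathcal F$ is binary and has an antipodal path, then
\begin{equation}\label{2.5}
\Ra(\mathcal F)\ge\ell\Big(\frac{2m+1}3\Big)>M_m.
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: the upper bound.} If $\chi$ is convex, then $\chi(x+\gamma)+\chi(x-\gamma)$ is nondecreasing in $|\gamma|$ and convex in $x$. Replacing $f_i(z_t)$ by $1$ successively for $t=n,\dots,1$, we obtain
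$$\E\Big(\frac1{\sqrt n}\sum_t\varepsilon_tf_i(z_t)-y\Big)^+\le\E\Big(\frac1{\sqrt n}\sum_t\varepsilon_t-y\Big)^+\longrightarrow\phi(y)-y(1-\Phi(y)).$$
Now use $g(x)\le y+\sum_i(x_i-y)^+$ with $1-\Phi(y)=1/m$. This gives $\Ra(\mathcal F)\le m\phi(y)=\ell(m)$.

\medskip
\emph{Step 2: the choice of $\psi$.} Suppose that $\mathcal F$ has an antipodal path. If $m=2$, then $f_1=-f_2$ at some point, and $\Ra(\mathcal F)\ge\E|\xi_1|=\ell(2)$. So in proving the first inequality of \eqref{2.5} we may assume that $m\ge3$.

For $0<p\le2/5$ put
$$R(p)=\ell\Big(\frac{2+p}{3p}\Big),\quad\psi_0(p)=\psi_{2/3,1/3}(p)=pR(p),\quad w_0(p)=\Big(1+\frac p2\Big)^2\psi_0(p).$$
By \eqref{2.4}, $w_0=-1/\psi_0''$. This function is strictly increasing, and
$$w_0(3/8)\le\tfrac23\big(\tfrac{19}{16}\big)^3c<0.446,\qquad w_0(2/5)=\tfrac23\big(\tfrac65\big)^3c>0.459.$$
Let $p_0\in(3/8,2/5)$ solve $w_0(p_0)=9/20$. Put $\psi=\psi_0$ on $[0,p_0]$, and extend $\psi$ to $[p_0,1]$ by its second order Taylor polynomial at $p_0$. Then $w=-1/\psi''$ is continuous and nondecreasing, and equals $9/20$ on $[p_0,1]$. Since $1/m<p_0$,
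$$m\psi(1/m)=\ell\Big(\frac{2m+1}3\Big).$$

We claim that on $[p_0,1]$
\begin{equation}\label{2.6}
\psi(p)\le P(p):=\frac65(1-p)-\frac{10}9(1-p)^2=\frac25\cdot\frac{2+p}3-\frac{10}9\Big(p-\frac25\Big)^2.
\end{equation}
The difference $P-\psi$ is affine there, so it suffices to check the endpoints. At the left endpoint,
$$P(p_0)-\psi(p_0)\ge\Big(\frac25-c\Big)\frac{2+p_0}3-\frac{10}9\cdot\frac1{40^2}>0.00079-0.0007>0.$$
On $[p_0,2/5]$ we have $\psi''\le\psi_0''$. Hence $\psi(2/5)\le4c/5$ and $\psi'(2/5)\le c/3$, and
$$\psi(1)\le\frac{4c}5+\frac35\cdot\frac c3-\frac{10}9\cdot\frac9{25}=c-\frac25<0=P(1).$$

Put $\eta=w-\psi$. This function is positive on $(0,p_0]$. Since $\max P=0.324$, we have $\eta\ge0.126$ on $[p_0,1]$.

We shall also use the inequality
\begin{equation}\label{2.7}
\frac{R(\delta)^2}{\ln(1/\delta)}\ge\frac{R(p)^2}{\ln(1/p)},\qquad0<\delta\le p\le2/5.
\end{equation}
It holds because $R(e^{-\lambda})^2=\Lambda\big(\ln\frac{1+2e^\lambda}3\big)$, and by \eqref{2.3} the right-hand side is a convex function of $\lambda\ge0$ vanishing at zero.

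\medskip
\emph{Step 3: reduction to two variables.} We verify \eqref{2.2} with $\sigma=1$. For a binary class,
$$\sum_{i<j}w_iw_j(f_i(z)-f_j(z))^2=W^2-\Big(\sum_iw_if_i(z)\Big)^2.$$
Along an antipodal path the sum $\sum_iw_if_i(z)$ passes from its initial value to the opposite one, in steps of size at most $2\max_iw_i$. Therefore, for any positive weights,
\begin{equation}\label{2.8}
\sup_z\sum_{i<j}w_iw_j(f_i(z)-f_j(z))^2\ge W^2-\max_iw_i^2.
\end{equation}
Let $p=\max_ip_i$ and $q=1-p$. As $w$ is nondecreasing, it remains to prove that
\begin{equation}\label{2.9}
\sum_i\eta(p_i)\cdot\sum_iw(p_i)\ge w(p)^2.
\end{equation}

If two of the $p_i$ are at least $p_0$, the left-hand side is at least $0.252\cdot0.9>(9/20)^2$. So assume that at most one of them is. For $0<\delta\le2/5$ put
$$r(\delta)=\Big(1+\frac\delta2\Big)^2R(\delta),\qquad\kappa(\delta)=\Big(1+\frac\delta4\Big)\delta R(\delta).$$
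Then $w(\delta)=\delta r(\delta)$ and $\eta(\delta)=\delta\kappa(\delta)$ for $\delta\le p_0$. Delete one index at which $p_i=p$. The two sums in \eqref{2.9} are the averages of $\eta(p)+q\kappa(p_j)$ and of $w(p)+qr(p_j)$ over the remaining indices, with weights $p_j/q$. By the Cauchy--Schwarz inequality, \eqref{2.9} follows from
\begin{equation}\label{2.10}
\big(\eta(p)+q\kappa(\delta)\big)\big(w(p)+qr(\delta)\big)\ge w(p)^2,\qquad0<\delta\le\min\{p,p_0\}.
\end{equation}

\medskip
\emph{Step 4: proof of \eqref{2.10} for $p\ge p_0$.} Write $q=9\tau/20$. By \eqref{2.6} it suffices to show that
$$\Big(1-\frac65\tau+\frac{\tau^2}2+\kappa\tau\Big)(1+r\tau)\ge1,\quad\text{that is,}\quad\kappa+\frac\tau2+\frac1{\tau+1/r}\ge\frac65.$$
Since $x/2+1/x\ge\sqrt2>1.414$ for $x=\tau+1/r$, this follows from
\begin{equation}\label{2.11}
\frac1{2r(\delta)}-\kappa(\delta)\le0.214,\qquad0<\delta\le2/5.
\end{equation}

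The function $\kappa=(1+\delta/4)\psi_0$ is increasing. The function $r$ is decreasing by \eqref{2.7}, because the logarithmic derivative of $(1+\delta/2)^4\ln(1/\delta)$ is at most $2-e<0$. Thus \eqref{2.11} can be checked on a grid. With $x=1-\Phi(y)$ and $\delta=2x/(3-x)$ we have $R(\delta)=\phi(y)/x$, and
$$
\begin{array}{c|ccccc}
y&2&1.5&1&0.5&0\\ \hline
\delta\approx&0.01528&0.04555&0.11168&0.22927&0.4\\
R(\delta)\approx&2.3732&1.9387&1.5251&1.1411&0.7979\\
1/(2r(\delta))\le&0.208&0.247&0.295&0.353&0.436\\
\kappa(\delta)\ge&0.036&0.089&0.175&0.276&0.351
\end{array}
$$
These points cut $(0,2/5]$ into five intervals. On each of them, bound $1/(2r)$ by its value at the right end and $\kappa$ by its value at the left end, using $\kappa\ge0$ on the first one. The resulting bounds for $1/(2r)-\kappa$ are $0.208$, $0.211$, $0.206$, $0.178$ and $0.160$. This proves \eqref{2.11}.

\medskip
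\emph{Step 5: proof of \eqref{2.10} for $p<p_0$.} Put $D=1+p/2$ and $\rho=R(\delta)/R(p)=1+sp$, where $s\ge0$. After division by $p^2R(p)^2$, it suffices to show that
$$\Big(1+\frac p4+\frac{q\rho\delta}{p^2}\Big)(pD^2+q\rho)\ge D^4.$$
As $p(1+p/4)=D^2-1$, this is equivalent to
$$\Big(1+\frac p4\Big)\rho+\frac{\rho\delta}{p^2}(pD^2+q\rho)\ge\frac{D^2}q.$$
We have $(1+p/4)\rho\ge1+(s+1/4)p$ and $pD^2+q\rho\ge1+qsp$. Also, $D^2/q=1+p(2+p/4)/q\le1+7p/2$, since $p\le2/5$. So it is enough to prove that
\begin{equation}\label{2.12}
s+\frac\delta p\Big(\frac1p+s\Big)\Big(\frac1p+qs\Big)\ge\frac{13}4.
\end{equation}

We may assume that $s\le13/4$. By \eqref{2.7} and the inequality $p\ln(1/p)\le1/e$,
$$\ln(p/\delta)\le(\rho^2-1)\ln(1/p)\le(2s+0.4s^2)/e.$$
Since $1/p\ge5/2$ and $q\ge3/5$, the second term in \eqref{2.12} is at least $\frac{25}4e^{L(s)}$, where
$$L(s)=\ln(1+0.4s)+\ln(1+0.24s)-(2s+0.4s^2)/e.$$
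The function $L$ is concave, $L(0)=0$, and $L(13/4)=\ln4.094-10.725/e>-2.6$. Hence $L(s)\ge-4s/5$ on $[0,13/4]$. Finally,
$$\frac{25}4e^{-4s/5}=\frac54e^{\ln5-4s/5}\ge\frac54(1+\ln5)-s>\frac{13}4-s.$$
This proves \eqref{2.12}. Theorem \ref{th:1} now gives the first inequality of \eqref{2.5}.

\medskip
\emph{Step 6: comparison with $M_m$.} The function $y(\lambda)=\Phi^{-1}(1-e^{-\lambda})$ is increasing and concave, since $y'=1/h(y)$. Let $\zeta_i$ be independent standard exponential variables. Then $y(\zeta_i)$ are standard normal, and $\ell(k)=\E y(\zeta_1+\ln k)$ by the lack of memory. The variable $\max_{i\le m}\zeta_i$ has the law of $\sum_{j\le m}\zeta_j/j$. Applying Jensen's inequality conditionally on $\zeta_1$, we get
\[M_m\le\E y\Big(\zeta_1+\sum_{j=2}^m\frac1j\Big)<\E y\Big(\zeta_1+\int_{3/2}^{m+1/2}\frac{dx}x\Big)=\ell\Big(\frac{2m+1}3\Big).\qedhere\]
\end{proof}

Since $(2\lfloor3k/2\rfloor+1)/3\ge k$, every class $\mathcal F$ of $k\ge2$ functions bounded by one satisfies
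\begin{equation}\label{2.13}
\Ra(\mathcal F)\le\Ra(\mathcal T_{\lfloor3k/2\rfloor}).
\end{equation}
Furthermore, by \eqref{2.3} every binary class of $m$ functions with an antipodal path satisfies
$$\ell(m)^2-2\ln(3/2)\le\Ra(\mathcal F)^2\le\ell(m)^2.$$
In particular, $\Ra(\mathcal F)^2=2\ln m-\ln\ln m+O(1)$, uniformly over such classes.

\begin{rem}\label{rem:1}
In online classification the learner sees $z_t$ and predicts a random sign with mean $\widehat y_t\in[-1,1]$. The adversary then chooses the label $y_t\in\{-1,1\}$, knowing only this mean. The expected regret against a binary class is one half of $g(\sum_ty_tF(z_t))-\sum_t\widehat y_ty_t$. If $V$ is $1$-Lipschitz in the maximum norm, then
$$\min_{|\widehat y|\le1}\max_{y=\pm1}\big(V(x+yF(z))-\widehat yy\big)=\frac{V(x+F(z))+V(x-F(z))}2.$$
Backward induction, as in \cite{CFHHSW}, shows that the minimax regret equals $\frac12\sqrt n\,\mathfrak R_n(\mathcal F)$. So \eqref{2.13} says that, to leading order in $n$, competing with $\lfloor3k/2\rfloor$ thresholds is at least as hard as competing with $k$ arbitrary experts.
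\end{rem}

\begin{rem}\label{rem:2}
By \cite[Theorem 1.1]{Mul}, a centered Gaussian vector in $\mathbb R^m$ with unit variances has expected maximum at most $\sqrt{m/(m-1)}\,M_m$. Adding independent noise extends this bound to variances at most one, and so to $\Ri(\mathcal F)$ for any $m$ functions bounded by one. In Step 6 the difference between the integral and the sum tends to $1-\gamma_E-\ln(3/2)>0.017$, where $\gamma_E$ is Euler's constant. By \eqref{2.3} it follows that $\liminf_m(\Ra(\mathcal T_m)^2-M_m^2)>0$, whereas $M_m^2/(m-1)\to0$. Thus, for all large $m$,
$$\Ra(\mathcal T_m)>\sqrt{\frac m{m-1}}\,M_m\ge\sup_{|\mathcal F|=m,\ |f_i|\le1}\Ri(\mathcal F).$$
\end{rem}

\begin{rem}\label{rem:3}
The proof of the upper bound \eqref{1.1} in the arXiv version of \cite{Rok} passes through the inequality $\Ra(\mathcal F)\le bM_m$. By \eqref{2.5}, thresholds violate this inequality for every $m\ge2$. The reason is that formula (3.7) there needs the Euclidean norm of $F(z)$ to be at most $b$. The bound \eqref{1.1} itself is correct, since $\ell(m)\le\sqrt{2\ln m}$.
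\end{rem}

\section{Lower bounds for general classes}\label{sec:3}
The definition of $a(\mathcal F)$ asks for one distribution which separates all pairs of functions. A sequential adversary can instead choose a point after seeing the current weights of the functions. Accordingly, put
$$a_*(\mathcal F)^2=\inf_{w_1,\dots,w_m>0}\ \sup_z\frac{\sum_{i<j}w_iw_j(f_i(z)-f_j(z))^2}{\sum_{i<j}w_iw_j}.$$
Bounding the supremum from below by an integral with respect to $\nu$, we see that $a_*(\mathcal F)\ge a(\mathcal F)$. Since $2\sum_{i<j}w_iw_j=W^2-\sum_iw_i^2$, the inequality \eqref{2.8} gives $a_*(\mathcal T_m)\ge\sqrt2$, while $a(\mathcal T_m)=2/\sqrt{m-1}$.

\begin{thm}\label{th:3}
For any class $\mathcal F$ of $m\ge2$ bounded functions,
\begin{equation}\label{3.1}
\Ra(\mathcal F)\ge a_*(\mathcal F)\max\Big\{\frac12\ell(m),\ \frac1{\sqrt2}\ell\Big(\frac{m+1}3\Big)\Big\}.
\end{equation}
The maximum cannot be replaced by any number greater than $\ell(m)/\sqrt2$.
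\end{thm}

\begin{proof}
The last assertion follows from $a_*(\mathcal T_m)\ge\sqrt2$ and $\Ra(\mathcal T_m)\le\ell(m)$. To prove \eqref{3.1}, assume that $a_*=a_*(\mathcal F)>0$. The left-hand side of \eqref{2.2} is at least $\frac12a_*^2(W^2-\sum_iw_i^2)$.

First take $\psi=I$, so that $w=I$. By symmetry and subadditivity of $I$,
$$w_i=I(1-p_i)\le\sum_{j\ne i}w_j.$$
Hence $w_i\le W/2$ and $\sum_iw_i^2\le W^2/2$. Thus \eqref{2.2} holds with $\sigma=a_*/2$, which gives the first bound. For $m\le4$ it implies the second one, because $((m+1)/3)^2\le m$ and $2\Lambda(\lambda)\le\Lambda(2\lambda)$.

Let $m\ge5$. Put $\psi=\psi_{1/3,1/3}$ on $[0,1/5]$, and extend $\psi$ to $[1/5,1]$ by its second order Taylor polynomial at $1/5$. Then $m\psi(1/m)=\ell((m+1)/3)$. We claim that
\begin{equation}\label{3.2}
w\text{ is nondecreasing},\quad w(p)/p\text{ is nonincreasing},\quad\psi(p)\le(1-p)w(p).
\end{equation}

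On $(0,1/5]$ we have $w=(1+p)^2\psi$ by \eqref{2.4}. This gives the first property, and also the third, since $(1-p)(1+p)^2\ge1$. For the second, put $k=(1+p)/(3p)\ge2$ and write
$$\Big(\frac{w(p)}p\Big)^2=\Big[\Big(\frac{3k}{3k-1}\Big)^4\ln k\Big]\cdot\frac{\ell(k)^2}{\ln k}.$$
The second factor is nondecreasing in $k$. The logarithmic derivative of the first one is $\frac1k\big(\frac1{\ln k}-\frac4{3k-1}\big)>0$.

On $[1/5,1]$ we have $w=0.576c$, so the first two properties are clear. Since $\psi(1/5)=0.4c$ and $\psi'(1/5)=c/3$, for $p=1/5+x$ we get
\begin{align*}
(1-p)w-\psi(p)&=0.0608c-\Big(w+\frac c3\Big)x+\frac{x^2}{2w}\\
&\ge0.0608c-\frac w2\Big(w+\frac c3\Big)^2\ge c(0.0608-0.288c^2)>0.
\end{align*}
This proves \eqref{3.2}.

The sequences $w_i$ and $w_i/p_i$ are oppositely ordered. Chebyshev's sum inequality with weights $p_i$ gives $\sum_iw_i^2\le W\sum_ip_iw_i$. Consequently,
$$W^2-\sum_iw_i^2\ge W\sum_i(1-p_i)w_i\ge W\sum_i\psi(p_i),$$
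and \eqref{2.2} holds with $\sigma=a_*/\sqrt2$.
\end{proof}

Since $\ell(m)^2/\ln m$ is nondecreasing and tends to $2$, it follows that
$$\Ra(\mathcal F)\ge\frac{a_*(\mathcal F)}{\sqrt{2\pi\ln2}}\sqrt{\ln m},\qquad\Ra(\mathcal F)\ge(1-o(1))\,a_*(\mathcal F)\sqrt{\ln m}.$$
Both constants are optimal: the first is attained by $\mathcal T_2$, and the second by $\mathcal T_m$ as $m\to\infty$. With $a$ in place of $a_*$, these estimates follow from the classical Gaussian comparison \cite{Fer}. With $a_*$ they cannot be obtained through $\Ri$, which is bounded on thresholds. The next theorem measures the loss in passing to $\Ri$.

\begin{thm}\label{th:4}
Let $K_m$ be the supremum of $\Ra(\mathcal F)/\Ri(\mathcal F)$ over all binary classes of $m$ distinct functions. Then
$$\lim_{m\to\infty}\frac{K_m}{\sqrt{\ln m}}=\frac{\sqrt\pi}2,$$
and the supremum is asymptotically attained by $\mathcal T_m$.
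\end{thm}

\begin{proof}
Let $B$ be a standard Brownian motion. For $\mathcal T_m$ put $t_i=\nu((-\infty,i))$. Then $\int f_if_j\,d\nu=1-2|t_i-t_j|$, so $Y^\nu$ has the law of $(2B_{t_i}-B_1)_{i=1}^m$. Hence
\begin{equation}\label{3.3}
\E\max_iY_i^\nu=2\E\max_iB_{t_i}\le2\E\max_{0\le t\le1}B_t=2\sqrt{2/\pi}.
\end{equation}
By Theorem \ref{th:2}, the ratio for $\mathcal T_m$ is at least $(\sqrt\pi/2-o(1))\sqrt{\ln m}$.

For the converse we use two known results.
\begin{itemize}
\item[(i)] For every $k$ there is $d_k$ such that any binary class of Littlestone dimension at least $d_k$ contains functions $f_1,\dots,f_k$ and admits points $z_1,\dots,z_k$ with $f_i(z_j)=1$ if and only if $i\le j$. This is due to Shelah and Hodges: see \cite[Theorem 3]{ALMM}.
\item[(ii)] The minimax regret of a binary class of Littlestone dimension $d$ is $O(\sqrt{dn})$, with an absolute constant \cite[Theorem 2.4]{ABDMNY}. By Remark \ref{rem:1}, this gives $\Ra(\mathcal F)\le C\sqrt d$.
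\end{itemize}

Fix $k\ge2$. If the dimension of $\mathcal F$ is at least $d_k$, take $\nu$ uniform on the points from (i). The equality in \eqref{3.3} gives
$$\Ri(\mathcal F)\ge c_k:=2\E\max_{0\le j<k}B_{j/k}.$$
If the dimension is less than $d_k$, then $\Ra(\mathcal F)\le C\sqrt{d_k}$. In this case we concentrate $\nu$ at a point where two of the functions differ, and get $\Ri(\mathcal F)\ge\sqrt{2/\pi}$. Thus
$$K_m\le\max\big\{\sqrt{2\ln m}/c_k,\ C\sqrt{\pi d_k/2}\big\}.$$
So $\limsup_mK_m/\sqrt{\ln m}\le\sqrt2/c_k$. It remains to let $k\to\infty$, since $c_k\to2\sqrt{2/\pi}$.
\end{proof}

For real-valued classes the limiting constant can be at most twice as large. Indeed, let $\Delta=\max_{i,j}\sup_z|f_i(z)-f_j(z)|$. Subtracting a common function from all $f_i$ does not change $\Ra$, so $\Ra(\mathcal F)\le\Delta\ell(m)/2$. Point masses give $\Ri(\mathcal F)\ge\Delta/\sqrt{2\pi}$. Hence $\Ra(\mathcal F)\le\sqrt{\pi\ln m}\,\Ri(\mathcal F)$.

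We have not determined the sharp constant in the last inequality, or the smallest factor which can replace $3/2$ in \eqref{2.13}.

\end{document}
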